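\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\def\mR{\mathbb R}
\def\mE{\mathbb E}
\def\mP{\mathbb P}
\def\mS{\mathcal S}
\def\mN{\mathcal N}
\def\mL{\mathcal L}
\def\mZ{\mathcal Z}
\def\In{\mathrm{In}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Recovering the Blocks of a Bayesian ReLU Network:\\
On Skeletons, Attributions and Additive Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian neural network built on a computation skeleton is interpreted through its parts: its wiring, the gradient carried by each hidden node, and its additive sub-networks. Many compositions give the same function, so it is not clear that data determine any of these. We prove that, for ReLU blocks, they do. For a network drawn from the prior on an unknown skeleton of bounded size, a polynomial time algorithm takes $n$ noisy values of the scalar output. With probability $1-O(n^{-c})$ it returns the skeleton exactly, and the contribution of every hidden path to the gradient within $n^{-c}$. The sample size does not grow with the number of ReLU features per block, which may be infinite, as in a deep Gaussian process. As a special case, a sum of independent deep sub-networks can be split into its summands, even if they all read the same inputs. For shallow sub-networks with a common input this is impossible. The proof uses iterated quadratic covariations of the output to simulate the ablation of unobserved nodes.
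\end{abstract}

\section{Introduction}

Zhou, Xiong and Singh \cite{Zho18} construct Bayesian neural networks (BNNs) by placing a random feature block and a function block at each node of a computation skeleton \cite{Dan16}. With infinitely many ReLU features the result is a deep Gaussian process (DGP) \cite{Dam13,Cut17} with the arc-cosine kernel \cite{Cho09}. Their aim is a model whose structure can be interpreted and which also reports uncertainty. Their main example is the additive network, AddNN, in which each sub-network stands for a cluster of interacting inputs.

This program needs the parts of the network to be properties of the function being learned. There is good reason for doubt. One can reparametrize a hidden layer and undo the change in the next layer, or add a function to one sub-network and subtract it from another. Accordingly, DGPs have been described as inherently unidentifiable \cite{Ust20}, and the interactions in \cite{Zho18} are measured by an ANOVA decomposition of the total output. So, can we learn the {\em inside} of such a network from noisy values of its output?

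Earlier work comes from three directions. {\bf First}, a generic finite network is determined by its exact input-output map, for sigmoids \cite{Fef94,Vla21} and, under further conditions, for ReLU \cite{Rol20}. These arguments locate the singularities of individual neurons, and do not apply when the neurons far outnumber the noisy samples. The {\bf second} direction, and the closest to ours, is in spatial statistics. Anderes and Chatterjee \cite{And09}, following Guyon and Perrin \cite{Guy00}, use directional quadratic variations to recover one smooth invertible deformation of a planar Gaussian field from a noiseless realization. There is one random layer in that model, and no graph to find. A {\bf third} body of work studies DGPs on graphs, including contraction of the posterior for the regression function \cite{Fin23} and the behavior of the prior \cite{Per26}. To our knowledge, none of these works recovers the graph, or separates the summands of an additive network.\\

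{\bf Roughness as a measurement.}
A wide ReLU block has a gradient about as rough as Brownian motion. Every node passes some of this roughness to the output, with its own dependence on direction. We show that these contributions can be separated. They are rough fields too, so the measurement can be repeated on them, much as one estimates the volatility of volatility in finance \cite{Ait14}.\\

{\bf From measurements to ablations.}
Our main idea is that the repeated measurements act as differential operators on the unobserved Jacobians of the blocks. With these operators we can run a gradient descent that drives the Jacobian of chosen nodes to zero, and record its effect on the gradient of the output. This gives the wiring and the share of the gradient carried by every hidden path. Closing a set of observables under derivations is classical in nonlinear control \cite{Her77}, as is the use of Hilbert's basis theorem to stop after finitely many steps \cite{Son79}.

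\subsection{Preliminaries}

{\bf Skeletons.}
A skeleton $\mS$ has layers $0,\dots,L$, with $L\ge1$. Layer $0$ consists of the inputs $1,\dots,p$, and $f_i(x)=x_i$. A node $v$ in layer $\ell\ge1$ has a nonempty set $\In(v)$ of parents in layer $\ell-1$, and a width $d_v$. Nodes in layers $1,\dots,L-1$ are {\em hidden}, and each has a child. Nodes in layer $L$ are {\em outputs} and have width one. The {\em size} of $\mS$ is the total width of its non-input nodes.

\begin{definition}
A skeleton is {\em admissible} if
\begin{itemize}
\item[(A1)] each node of layer $1$ reads at least two inputs, and each hidden node has width at least two;
\item[(A2)] no two non-input nodes have both the same parents and the same children.
\end{itemize}
\end{definition}
Two hidden nodes that violate (A2) are simply one wider node.\\

{\bf Blocks and data.}
Let $h_v=(f_u)_{u\in\In(v)}\in\mR^{p_v}$, and write $\bar h=(1,h)$ to include a bias. The network $\mN(\mS)$ is
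\begin{equation}\label{eq:net}
f_v=G_v(h_v),\qquad G_v(h)=\sqrt{2/r}\,\sum_{i=1}^r z_{vi}\,(\theta_{vi}\cdot\bar h)_+,\qquad F=\sum_{w\text{ output}}f_w,
\end{equation}
with independent $\theta_{vi}\sim N(0,I_{p_v+1})$ and $z_{vi}\sim N(0,I_{d_v})$. This is the prior of \cite{Zho18} with ReLU features and the identity activation between blocks. For $r=\infty$, the coordinates of $G_v$ are independent centered Gaussian processes with covariance $2\mE(\theta\cdot\bar h)_+(\theta\cdot\bar h')_+$. We observe
$$y_i=F(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with independent $x_i$ uniform on $[0,1]^p$ and $\varepsilon_i\sim N(0,1)$. Probabilities refer to both the network and the data. Throughout, $p\ge2$, a bound $m$ on the size, and a closed cube $U\subset(0,1)^p$ are fixed. Running time counts operations on real numbers.\\

{\bf Jacobians and attributions.}
Let $W_v=DG_v(h_v)\in\mR^{d_v\times p_v}$, with column blocks $W_{vu}$ for $u\in\In(v)$. Put $X_v=Df_v$, $J_v=Dh_v$ and $B_v=\partial F/\partial f_v$. Gradients are row vectors. The chain rule gives
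\begin{equation}\label{eq:chain}
J_v=(X_u)_{u\in\In(v)},\qquad X_v=W_vJ_v,\qquad B_u=\sum_{v:\,u\in\In(v)}B_vW_{vu},
\end{equation}
with $B_w=1$ at the outputs, and $\nabla F=\sum_{u\text{ in layer }\ell}B_uX_u$ for every $\ell$. The {\em attribution} of a hidden path $\gamma=(v_1\to\dots\to v_{L-1})$ is
$$\tau_\gamma=B_{v_{L-1}}W_{v_{L-1}v_{L-2}}\cdots W_{v_2v_1}X_{v_1}\in\mR^{1\times p}.$$
For $L\ge2$ these sum to $\nabla F$. The sum over the paths through $u$ is $B_uX_u$, the integrand of the conductance of \cite{Dha19}. We call a hidden node {\em serial} if it is the only parent of some node and has just one ancestor in each lower hidden layer. In a standard DGP every hidden layer is a serial node.

\section{Recovering a network from its output: skeleton and attributions}

We first state the main result, and then the two theorems from which it follows.

\begin{theorem}\label{thm:main}
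There are $A,c>0$ and an algorithm running in time $An^A$ with the following property. Let $\mS$ be any admissible skeleton of size at most $m$, let $n\le r\le\infty$, and let $x\in U$. Given the data and $x$, with probability at least $1-An^{-c}$, the algorithm returns
\begin{itemize}
\item[(i)] the graph of $\mS$, up to a relabeling of its non-input nodes;
\item[(ii)] the attribution $\tau_\gamma(x)$ of every hidden path, within $n^{-c}$;
\item[(iii)] the norm $|f_v(x)|$ and the metric $Df_v(x)^TDf_v(x)$ of every serial node, within $n^{-c}$.
\end{itemize}
The same relabeling applies in all three parts.
\end{theorem}

{\bf Remark 1.} The algorithm is not told the depth, the widths or $r$. Surplus samples can be discarded. Hence error and failure probability $\epsilon$ are reached once $n$ and $r$ exceed a fixed polynomial in $1/\epsilon$, however many ReLU neurons the network has.\\

{\bf Remark 2.} Part (iii) is a complete local description of a narrow layer. Suppose two $C^1$ submersions $f,f'$ into $\mR^d$ have the same metric and norm. Their derivatives have the same kernels, so locally $f'=\phi\circ f$ with $D\phi$ orthogonal. Then $\phi$ is a rigid motion, and the norms force it to fix the origin.\\

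{\bf What is the state of a network?}
The {\em state} at $x$ is the finite vector $\omega(x)=(x,(f_v(x),W_v(x))_v)$. We treat its entries as free coordinates. Through \eqref{eq:chain}, $J_v$, $X_v$, $B_v$ and $\nabla F$ are polynomials in the state. For a function $\Phi$ of the state, $\partial_v\Phi$ is the $d_v\times p_v$ matrix of its derivatives in $W_v$. The ReLU kernel enters through
$$N(h)=\Big(\frac{2}{\pi s}\Big)^{2/3}\Big(I-\frac{hh^T}{s^2}\Big),\quad s=|\bar h|,\qquad
Q(h,\xi)=\sqrt{\xi^TN\xi}\;N+\frac{N\xi\xi^TN}{\sqrt{\xi^TN\xi}}.$$
Both matrices are positive definite for $\xi\ne0$. For a direction $e\in\mR^p$, put
$$M_v=J_v^TN(h_v)J_v,\qquad q_v(e)=e^TM_ve,\qquad Q_v=Q(h_v,J_ve).$$
A {\em class} is a maximal set of non-input nodes with the same parents. The objects $\In(v)$, $h_v$, $J_v$ and $M_v$ depend only on the class $C$ of $v$. We set
$$a_C=\sum_{v\in C}|B_v|^2,\qquad \hat M_C=a_C^{2/3}M_C,\qquad \hat q_C(e)=e^T\hat M_Ce.$$

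{\bf What can be measured?}
The quadratic covariation of two functions of the state along direction $e$ will turn out to be
\begin{equation}\label{eq:gamma}
\Gamma_e(\Phi,\Psi)=\sum_C\Gamma_{C,e}(\Phi,\Psi),\qquad
\Gamma_{C,e}(\Phi,\Psi)=\sum_{v\in C}\tr\big(\partial_v\Phi\;Q_v\;\partial_v\Psi^T\big).
\end{equation}
For example, $\partial_v(\nabla Fe)=B_v^T(J_ve)^T$ gives
\begin{equation}\label{eq:rough}
\Gamma_e(\nabla Fe,\nabla Fe)=2\sum_C\hat q_C(e)^{3/2}.
\end{equation}
So the roughness of the output has one term for each class, in every layer. We use the finite set of directions $E=\{1,\dots,4^m(4m+3)+1\}^p$.

\begin{definition}
The coordinates of $x$ and of $\nabla F$ are {\em statistics}. If $\Phi,\Psi$ are statistics and $e\in E$, then so is $\Gamma_e(\Phi,\Psi)$. A statistic is identified by the expression that builds it, so it makes sense for every skeleton.
\end{definition}

\subsection{Estimating the statistics of $\mN(\mS)$}

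We call random variables $Z_n(x)$ {\em negligible} if, for some $c>0$, $\mP(|Z_n(x)|>n^{-c})=O(n^{-c})$. The bound must be uniform in $\mS$, in $r\ge n$, and in $x$ on compact subsets of $(0,1)^p$. For finite $r$ we couple the network to a DGP (Lemma \ref{lem:block}), and $\omega(x)$ denotes the state of that DGP.

\begin{theorem}\label{thm:est}
Every statistic $\rho$ has a polynomial time estimator $\hat\rho_n(x)$, which does not use $\mS$ or $r$, such that $\hat\rho_n(x)-\rho(\omega(x))$ is negligible.
\end{theorem}

\subsection{Relationship of the statistics to the skeleton}

\begin{definition}
A state is {\em regular} if
\begin{itemize}
\item[(R1)] for each non-input $v$, the matrix $J_v$ has the largest rank it can take, $J_ve\neq0$ for all $e\in E$, $B_vX_v\ne0$, and $X_v^Tf_v\neq0$;
\item[(R2)] the matrices $M_C$ of distinct classes are not proportional;
\item[(R3)] $\partial_u(M_v/\tr M_v)\ne0$ whenever $u$ is a non-input strict ancestor of $v$.
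\end{itemize}
\end{definition}
At any given point the state is almost surely regular (Lemma \ref{lem:reg}). The next result is deterministic.

\begin{theorem}\label{thm:rigid}
Let $\omega,\omega'$ be regular states of admissible skeletons $\mS,\mS'$ of size at most $m$. Suppose every statistic has the same value at $\omega$ and $\omega'$. Then some isomorphism between the two graphs fixes the inputs and preserves all $\tau_\gamma$, all $\hat M_C$, and $|f_v|$ and $X_v^TX_v$ for every serial $v$.
\end{theorem}

{\bf Summary.} The square roots in \eqref{eq:rough} are linearly independent. This isolates each $\hat M_C$ and each operator $\Gamma_{C,e}$. When $D$ is one layer above $C$, the operator $\Gamma_{C,e}(\tr\hat M_D,\cdot)$ is a preconditioned gradient of a quadratic function of the Jacobians $X_u$, $u\in\In(D)$. Descending along these gradients switches the parents of $D$ off. The part of the change in $\nabla F$ that is due to $C$ is the gradient carried by $C\cap\In(D)$.

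\section{Statistical inference for AddNN: separating the sub-networks}

We call an admissible skeleton {\em additive} if $L\ge2$ and no hidden node is an ancestor of two outputs. Then $F=g_1+\dots+g_k$, where $g_j=f_{w_j}$ are independent sub-networks. They may have identical architectures, and they may all read all the inputs. In that case the ANOVA decomposition of $F$ offers no way to tell them apart.

\begin{theorem}\label{thm:add}
Fix $x_0\in U$. There are $A,c>0$ and a polynomial time algorithm that, given the data and $x\in U$, returns numbers $\hat g_1(x),\dots,\hat g_{\hat k}(x)$ with the following property. For every additive skeleton of size at most $m$ and every $n\le r\le\infty$, there is a random permutation $\pi$, not depending on $x$, such that for all $x\in U$,
$$\mP\Big(\hat k=k\ \text{ and }\ \max_j\big|\hat g_{\pi(j)}(x)-g_j(x)+g_j(x_0)\big|\le n^{-c}\Big)\ge1-An^{-c}.$$
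\end{theorem}

Theorem \ref{thm:main} also supplies the input clusters. The private hidden layers are what make separation possible, as the next result shows.

\begin{proposition}\label{prop:no}
Let $r=\infty$, and suppose two outputs share a parent. Then no estimator is consistent for the unordered collection of output gradients $\{\nabla f_w(x)\}$, even if $\mS$ is known.
\end{proposition}

For $L=1$ this says that shallow sub-networks with overlapping clusters cannot be separated. For $L\ge2$ it shows that the paths in Theorem \ref{thm:main} cannot in general be extended by their last edge.\\

{\bf Uncertainty about the blocks:} Give every admissible skeleton of size at most $m$ a fixed positive prior probability, and draw the network by \eqref{eq:net}.

\begin{corollary}\label{cor:post}
Let $n\le r\le\infty$ and $x\in U$. For each true skeleton, the expected posterior mass of the networks that have the correct graph, and whose quantities (ii) and (iii) are within $2n^{-c}$ of the truth, is $1-O(n^{-c})$. For a prior on additive skeletons, the same holds for the values $g_j(x)-g_j(x_0)$, up to order.
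\end{corollary}

Thus, for these features, the compositional uncertainty of \cite{Ust20} vanishes at a polynomial rate.

\section{Discussion}

The wiring, hidden path attributions and additive components of a Bayesian ReLU network can be learned from its noisy output in polynomial time. The scope of this statement has limits. The network is drawn from the prior, and the posterior in Corollary \ref{cor:post} is the exact one. The exponents depend on $p$ and $m$ and are not explicit, so the algorithm is not a practical method. We recover the graph but not the widths. Finally, (A1) excludes sub-networks with a single input, since all of their matrices $M_v$ are proportional.

\newpage
\section{Supplement}

We first collect the facts we need about blocks and regular states. Then we prove Theorems \ref{thm:est}, \ref{thm:rigid}, \ref{thm:main} and \ref{thm:add}, in that order. The constants $A$ (large) and $c$ (small) may change from line to line. They never depend on $n$, $r$, or the small parameter $\kappa$ used below. Only finitely many skeletons have size at most $m$, so the constants can be taken uniform in $\mS$. We use four published results.

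\begin{itemize}
\item[(F1)] If $P$ is a nonzero polynomial of degree $d\ge1$ in standard Gaussians, then $\mP(|P|\le\epsilon\|P\|_{L^2})\le Ad\,\epsilon^{1/d}$ \cite{Car01}.
\item[(F2)] Let $f,g$ be continuous semi-algebraic functions on a closed semi-algebraic set, with $g=0$ wherever $f=0$. Then $|g(z)|^{j}\le A(1+|z|)^A|f(z)|$ for some $j,A\ge1$ \cite[\S2.6]{Boc98}.
\item[(F3)] For a fixed semi-algebraic set of codimension at least $3$ in $\mR^d$ and $\epsilon\le1\le T$, the points of norm at most $T$ within distance $\epsilon$ of the set have volume at most $AT^d\epsilon^3$ (\cite{Won93}, applied to the Zariski closure).
\item[(F4)] The empirical measure of $r$ independent standard Gaussians in $\mR^d$ has expected squared $2$-Wasserstein distance at most $Ar^{-c}$ from their law \cite{Fou15}.
\end{itemize}

\subsection{ReLU blocks and regular states}

Fix $\alpha=0.49$. Objects with a superscript $r$ belong to the finite network, and the others to the DGP.

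\begin{lemma}\label{lem:block}
\begin{itemize}
\item[(a)] There is a random $Y\ge2$, with all moments finite, that bounds the $C^\alpha$ norm of each $DG_v$ on $\mR^{p_v}$, the $C^{1,\alpha}$ norm of each $f_v$ on $[0,1]^p$, and the $C^\alpha$ norm of $\omega$ on $[0,1]^p$.
\item[(b)] For fixed $x$, we have $f_v=\beta_v+W_vh_v$, where all entries of all the $(\beta_v,W_v)$ are independent $N(0,1)$. In particular $(f_v,W_v)_v$ has a density bounded by $1$.
\item[(c)] For fixed $h$ and $\xi\ne0$, the rows of $t\mapsto DG_v(h+t\xi)$ are independent centered Gaussian processes with independent increments. The increment over $[t_1,t_2]$ has covariance $\int_{t_1}^{t_2}Q(h+t\xi,\xi)\,dt$.
\item[(d)] The two networks can be coupled so that $\mE|\omega^r(x)-\omega(x)|^2\le Ar^{-c}$ for all $x\in[0,1]^p$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu$ be the standard Gaussian measure on $\mR^{p_v+1}$ and $\mZ$ a white noise with intensity $\mu$. One coordinate of $G_v$ can be written as
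$$G(h)=\bar h\cdot\Xi(\bar h),\qquad \Xi(a)=\sqrt2\int\theta\,1[\theta\cdot a>0]\,\mZ(d\theta).$$

(a) The Gaussian field $\Xi$ is homogeneous of degree zero, and $\mE|\Xi(a)-\Xi(a')|^2$ is proportional to the angle between $a$ and $a'$. By Kolmogorov's criterion, its $C^\alpha$ norm on the sphere has all moments. By the stochastic Fubini theorem, $DG(h)$ consists of the last $p_v$ coordinates of $\Xi(\bar h)$. The map $h\mapsto\bar h/|\bar h|$ is Lipschitz, so the claim follows from the chain rule.

(b) The symmetry $\theta\to-\theta$ shows that $\Xi(a)\sim N(0,I)$ for every $a\ne0$. Condition on the blocks in layer order. The map from $(\beta_v,W_v)_v$ to $(f_v,W_v)_v$ is triangular with Jacobian one.

(c) An affine function of $t$ changes sign at most once. Hence increments over disjoint intervals are integrals over disjoint sets, and are independent. Write $\theta=(\theta_0,\vartheta)$ and integrate out $\theta_0$, whose density we call $\varphi$. The covariance per unit time at $h$ is
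\begin{equation}\label{eq:Q}
2\,\mE\big[\vartheta\vartheta^T\,|\vartheta\cdot\xi|\,\varphi(\vartheta\cdot h)\big].
\end{equation}
Weighting by $\varphi(\vartheta\cdot h)$ turns the law of $\vartheta$ into $(\sqrt{2\pi}s)^{-1}$ times the centered Gaussian law with covariance $N_0=I-hh^T/s^2$. Under that law,
$$\mE[\vartheta\vartheta^T|\vartheta\cdot\xi|]=\sqrt{2/\pi}\,\big(\sigma N_0+N_0\xi\xi^TN_0/\sigma\big),\qquad\sigma^2=\xi^TN_0\xi.$$
So \eqref{eq:Q} equals $Q(h,\xi)$. This also shows that $Q$ is $A|\xi|$-Lipschitz in $h$.

(d) For each block, draw the features $\theta_{vi}$ independently of the white noises. Let $T$ be the optimal transport map from $\mu$ to their empirical measure. In each coordinate put $z_{vi}=\sqrt r\,\mZ(T^{-1}\theta_{vi})$. These weights have the required law, and $G^r(h)=\sqrt2\int(T\theta\cdot\bar h)_+\mZ(d\theta)$.

Take an independent $\theta\sim\mu$ and let $\Delta=T\theta\cdot\bar h_v^r-\theta\cdot\bar h_v$. The arguments of a block are independent of that block. By (F4),
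$$\mE\Delta^2\le2\,\mE|h_v^r-h_v|^2+Ar^{-c},\qquad \mE|f_v^r-f_v|^2\le2d_v\,\mE\Delta^2.$$
By induction over the layers, both are at most $Ar^{-c}$. The signs of $T\theta\cdot\bar h^r_v$ and $\theta\cdot\bar h_v$ differ only if $|\theta\cdot\bar h_v|\le|\Delta|$. Since $|\bar h_v|\ge1$, this has probability at most $\inf_{\eta>0}(\eta+\mE\Delta^2/\eta^2)\le Ar^{-c}$. The white noise isometry and Cauchy--Schwarz now give
$$\mE|W_v^r-W_v|^2\le A\,\mE|T\theta-\theta|^2+A\,\mE\big[|\theta|^21[\text{signs differ}]\big]\le Ar^{-c}.\qedhere$$
\end{proof}

\begin{lemma}\label{lem:reg}
The regular states form a set $\{R>0\}$, where $R\ge0$ is a polynomial. On this set every $M_v$ has rank at least two. With $\Lambda(\omega)=2+|\omega|+1/R(\omega)$, we have $\mP(\Lambda(\omega(x))>T)\le AT^{-c}$ for all $x\in[0,1]^p$ and $T\ge1$.
\end{lemma}

\begin{proof}
The matrix $M_v$ is a positive multiple of the polynomial matrix $J_v^T(|\bar h_v|^2I-h_vh_v^T)J_v$. So each condition in (R1)--(R3) says that some vector of polynomials is nonzero. Let $R$ be the product of their squared norms. We check that no factor vanishes identically when $x$ is fixed.

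Take a path from layer $1$ to an output through the nodes in question, and two inputs $i,i'$ read by its first node. Choose the matrices $W$ along the path to copy these two inputs into the first two coordinates of each node, and let the output copy the first. Set all other entries of the $W$ to zero. Along the path, $J_v$ has rank at least two, $J_ve\ne0$ on $E$, and $B_vX_v\neq0$. Also $X_v^Tf_v\neq0$ for a suitable $f_v$. This handles (R1) and the rank claim.

Now set all non-input values to zero, and scale the first copied coordinate by $\lambda$ at $u$. For a later node $v$ of the path, $M_v$ is proportional to the diagonal matrix with entries $\lambda^2$ at $i$, $1$ at $i'$, and zero elsewhere. This gives (R3).

Therefore $M_v/\tr M_v$ depends on $W_u$ exactly when $u$ is a strict ancestor of $v$. Two distinct classes, not both in layer $1$, have different sets of non-input strict ancestors, so their normalized matrices are different functions. Two distinct classes in layer $1$ have matrices with different kernels. This gives (R2).

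By Lemma \ref{lem:block}(b), $R(\omega(x))$ is thus a nonzero polynomial of bounded degree in standard Gaussians. Its $L^2$ norm is continuous in $x$. The tail bound follows from (F1) and Lemma \ref{lem:block}(a).
\end{proof}

Let $\mathcal A$ be the algebra of functions on the regular set generated by the coordinates of $\omega$, the $|\bar h_v|^{\pm1/3}$, and the $q_v(e)^{\pm1/2}$ for $e\in E$. It is finitely generated and closed under differentiation, so it contains every statistic. Its elements are analytic and semi-algebraic. Each is bounded by a power of $\Lambda$, because $|J_ve|^2$ is a factor of $R$. Also, moving $\omega$ by at most $\Lambda(\omega)^{-A}$ at most doubles $\Lambda$.

\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem \ref{thm:est}}

{\bf The gradient.} With $\eta=n^{-1/(p+2)}$, put $\hat F(x)=(n\eta^p)^{-1}\sum_iy_i1[x_i\in x+[0,\eta]^p]$. Bounding the variance, the coupling error and the bias by Lemma \ref{lem:block} gives
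$$\mE|\hat F(x)-F(x)|\le A(n\eta^p)^{-1/2}+Ar^{-c}+A\eta\le An^{-c_0}.$$
Difference quotients of $\hat F$ with step $n^{-c_0/2}$ estimate $\nabla F(x)$ with mean error $O(n^{-\alpha c_0/2})$. By Markov's inequality the error is negligible.\\

{\bf The induction step.} Suppose the statistics $\Phi,\Psi$ have estimators whose errors are negligible with exponent $c_1$, and let $e\in E$. Put
$$k=\lfloor n^{c_1/20}\rfloor,\qquad t=k^{-5},\qquad b=kt=k^{-4}.$$
Let $\Delta_j$ denote the increment from $x+(j-1)te$ to $x+jte$. Our estimator of $\Gamma_e(\Phi,\Psi)$ is
$$\frac1{kt}\sum_{j=1}^k\Delta_j\hat\Phi\;\Delta_j\hat\Psi.$$

We first replace the curve traced by $h_v$ with its tangent line. Write $h_v,J_v$ for their values at $x$. Let $\tilde\Delta_{vj}$ be the increment of $\sigma\mapsto DG_v(h_v+\sigma J_ve)$ over $[(j-1)t,jt]$. Order the nodes by layer. Given the earlier blocks, the tangent line of $v$ is fixed, so Lemma \ref{lem:block}(c) gives
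$$\tilde\Delta_{vj}=\sqrt t\,\zeta_{vj}Q_{vj}^{1/2}.$$
Here $Q_{vj}$ is the average of $Q(h_v+\sigma J_ve,J_ve)$ over the $j$th interval. The matrices $\zeta_{v1},\dots,\zeta_{vk}$ are conditionally independent and standard Gaussian. Hence all entries of all the $\zeta_{vj}$ are independent $N(0,1)$.

Fix a small $\kappa>0$. By Lemmas \ref{lem:block} and \ref{lem:reg} and Chebyshev's inequality, the following hold outside an event of probability $O(k^{-c\kappa})$:
\begin{itemize}
\item $Y$, $\Lambda(\omega(x))$ and all $|\zeta_{vj}|$ are at most $k^\kappa$;
\item the empirical second moment matrix of the $k$ vectors $(\zeta_{vj})_v$ is within $k^{-1/4}$ of the identity.
\end{itemize}
In what follows $\tilde O$ hides factors $k^{A\kappa}$. Along the segment the state stays within $\tilde O(b^\alpha)$ of $\omega(x)$. On that ball the first two derivatives of $\Phi$ are $\tilde O(1)$. The increments of $x$ and $f_v$ are $\tilde O(t)$, and those of $W_v$ are $\tilde O(t^\alpha)$. Therefore
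$$\Delta_j\Phi=\sum_v\langle\partial_v\Phi(\omega(x)),\Delta_jW_v\rangle+\tilde O(t+b^\alpha t^\alpha).$$
The curve $h_v$ stays within $\tilde O(b^{1+\alpha})$ of its tangent line. So
$$\Delta_jW_v-\tilde\Delta_{vj}=\tilde O(b^{\alpha(1+\alpha)})=\tilde O(k^{-2.9}).$$
Also $Q_{vj}-Q_v=\tilde O(b)$, which gives $Q_{vj}^{1/2}-Q_v^{1/2}=\tilde O(b^{1/2})$. Since $\sqrt t=k^{-2.5}$, we obtain
$$t^{-1/2}\Delta_j\Phi=\sum_v\big\langle\partial_v\Phi(\omega(x))\,Q_v^{1/2},\zeta_{vj}\big\rangle+\tilde O(k^{-0.4}),$$
and the same for $\Psi$. The coefficients do not depend on $j$. So the bound on the second moment matrix gives
$$\frac1{kt}\sum_j\Delta_j\Phi\,\Delta_j\Psi=\Gamma_e(\Phi,\Psi)(\omega(x))+\tilde O(k^{-1/4}).$$
This step does not require the coefficients to be independent of the $\zeta_{vj}$.

Finally, $\hat\Phi$ and $\hat\Psi$ are accurate to $n^{-c_1}$ at all $k+1$ points, except with probability $O(kn^{-c_1})$. Substituting them changes the average by $O(k^5n^{-c_1})$. For small $\kappa$ the total error is negligible.\qed

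\subsubsection{Proof of Theorem \ref{thm:rigid}}

\begin{lemma}\label{lem:roots}
Let $q_1,\dots,q_k$, $k\le2m$, be pairwise non-proportional positive semidefinite quadratic forms of rank at least two that are positive on $E$. Let $P_j$ be polynomials of degree at most four. If $\sum_jP_j/\sqrt{q_j}=0$ on $E$, then every $P_j$ is zero.
\end{lemma}

\begin{proof}
A product of two nonzero real linear forms is indefinite or has rank one. So the $q_j$ are distinct primes of $\mR[e]$, and no nonempty product of distinct $q_j$ is a square in $\mR(e)$. By Kummer theory, the $\sqrt{q_j}$ are linearly independent over $\mR(e)$. If some $P_j\neq0$, then
$$\prod_{\sigma\in\{\pm1\}^k}\Big(\sum_j\sigma_jP_j\sqrt{q_j}\prod_{i\ne j}q_i\Big)$$
is nonzero. It is even in each root, so it is a polynomial, of degree at most $2^k(2k+3)$. It vanishes on $E$, a grid whose side exceeds this degree. This is impossible.
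\end{proof}

{\bf Matched functions.} Consider pairs $(\Phi,\Phi')$ of formal power series centered at $\omega$ and $\omega'$, with the topology of convergence of each coefficient. Every statistic gives such a pair. Take the closure of the unital real algebra generated by these pairs. We write $\Phi\sim\Phi'$, and say that the two are {\em matched}, if the pair lies in this closure. For matrices this is meant entrywise. Matching has three properties.
\begin{itemize}
\item[(M1)] Matched functions have equal values at $\omega$ and $\omega'$. This follows from the hypothesis.
\item[(M2)] Applying the same analytic function to matched tuples gives matched results. To see this, expand the function at the common value.
\item[(M3)] Each $\Gamma_e$, $e\in E$, preserves matching. For polynomials in statistics this is the Leibniz rule. It passes to the closure because each coefficient of $\Gamma_e(\Phi,\Psi)$ is bilinear in finitely many coefficients of $\Phi$ and $\Psi$.
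\end{itemize}
By (M1), it suffices to find an isomorphism under which the listed quantities are matched.\\

{\bf Step 1: the classes.} By \eqref{eq:rough}, $\sum_C\hat q_C^{\,3/2}=\sum_{C'}(\hat q'_{C'})^{3/2}$ on $E$ at the two base points. Write $\hat q^{\,3/2}=\hat q^{\,2}/\sqrt{\hat q}$ and collect proportional forms. By (R2), each collection has at most one form from each side. Lemma \ref{lem:roots} then gives a bijection of classes with $\hat M_C(\omega)=\hat M'_{C}(\omega')$. From now on we use the same letter for corresponding classes.

The map $(\hat M_C)_C\mapsto(\sum_C\hat q_C(e)^{3/2})_{e\in E}$ on tuples of symmetric matrices is analytic near this common tuple. Its differential sends $(\dot q_C)_C$ to $\frac32\sum_C\dot q_C\hat q_C/\sqrt{\hat q_C}$, and is injective by Lemma \ref{lem:roots}. So the map has a local analytic left inverse, and (M2) gives $\hat M_C\sim\hat M_C'$.\\

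{\bf Step 2: each $\Gamma_{C,e}$ preserves matching.} By the formula for $Q$,
$$\Gamma_{C,e}(\Phi,\Psi)=P_C(e)/\sqrt{\hat q_C(e)},$$
where $P_C$ is a quadratic form whose coefficients are power series in the state. The linear map $(P_C)_C\mapsto(\sum_CP_C(e)/\sqrt{\hat q_C(e)})_{e\in E}$ is injective at the base point, by Lemma \ref{lem:roots}. Its least squares left inverse is analytic in $(\hat M_C)_C$. So each $P_C$ is the same analytic function of the $\hat M_C$ and the $\Gamma_e(\Phi,\Psi)$ in both networks. The claim follows from (M2) and (M3).

For the rest of the proof we fix one $e\in E$.\\

{\bf Step 3: the layers.} For a class $D$, the matrix $\bar M=\hat M_D/\tr\hat M_D=M_D/\tr M_D$ is matched. By (R3) and the positivity of $Q_v$, the number $\sum_{i,j}\Gamma_{C,e}(\bar M_{ij},\bar M_{ij})$ is positive exactly when $C$ contains a strict ancestor of the nodes of $D$. So this relation between classes is the same in both networks. The layer of $D$ is the largest number of classes in a chain of this relation that ends at $D$. Hence corresponding classes lie in the same layer, and the depths agree.\\

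{\bf Step 4: ablation.} Fix $1\le\ell<L$. Call a function {\em $\ell$-linear} if it is written as $\sum_{u\text{ in layer }\ell}b_uX_u$, where each row vector $b_u$ is a polynomial in the matrices $W$ of the layers above $\ell$. Let $C$ and $D$ be classes in layers $\ell$ and $\ell+1$. We claim that, for $\ell$-linear functions,
\begin{equation}\label{eq:ablate}
\sum_ub_uX_u\sim\sum_{u'}b'_{u'}X'_{u'}\quad\Longrightarrow\quad
\sum_{u\in C\cap\In(D)}b_uX_u\ \sim\sum_{u'\in C\cap\In'(D)}b'_{u'}X'_{u'}.
\end{equation}

Write $J=J_D$ and $K=a_D^{2/3}N(h_D)$, and let $V=\frac12\tr\hat M_D=\frac12\tr(J^TKJ)$. Define the derivations
$$\mL_C=\Gamma_{C,e}(V,\cdot),\qquad \mL=\sum_{C_1\text{ in layer }\ell}\mL_{C_1}.$$
They preserve matching, by Steps 1--3. The matrix $K$ does not depend on the $W$ of layer $\ell$. So $\partial_uV=(KJ)_uJ_u^T$ for $u\in\In(D)$, where $(KJ)_u$ is the block of rows belonging to $u$. For the other nodes of layer $\ell$, $\partial_uV=0$. By \eqref{eq:gamma},
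\begin{equation}\label{eq:flow}
\mL X_u=(KJ)_u\Sigma_u,\qquad \Sigma_u=J_u^TQ_uJ_u,\qquad u\in\In(D).
\end{equation}
In other words $\mL J=\mathbf{SK}J$, for the linear operators $\mathbf KZ=KZ$ and $(\mathbf SZ)_u=Z_u\Sigma_u$. Neither operator depends on the $W$ of layer $\ell$. Hence
$$(1-\epsilon\mL)^kJ=(I-\epsilon\mathbf{SK})^kJ.$$

The operator $\mathbf K$ is positive definite and $\mathbf S$ is positive semidefinite. The range $\mathcal V$ of $\mathbf S$ consists of those $Z$ for which the rows of each $Z_u$ lie in the row space of $J_u$. It contains $J$, since $X_u=W_uJ_u$. On $\mathcal V$, the operator $\mathbf{SK}$ is the product of $\mathbf S|_{\mathcal V}$ and the compression of $\mathbf K$ to $\mathcal V$. Both are positive definite, so its eigenvalues are positive.

By (R1), each $J_u$ has constant rank on a complex neighborhood of $\omega$. So $\mathcal V$ has an analytic basis there. For small $\epsilon>0$, the matrix of $I-\epsilon\mathbf{SK}$ in this basis has spectral radius below one at $\omega$. Its powers therefore tend to zero uniformly on a smaller complex neighborhood. By Cauchy's estimates, every Taylor coefficient of $(1-\epsilon\mL)^kJ$ tends to zero. We choose one $\epsilon$ that works for both networks.

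Let $\Phi=\sum_ub_uX_u$, and let $\Psi$ be its part over $C\cap\In(D)$. The derivation $\mL_C$ agrees with $\mL$ on $X_u$ for $u\in C\cap\In(D)$, and kills the other $X_u$ of this layer. Both derivations kill every $b_u$. So $\mL_C\Phi=\mL\Psi$, and
$$\epsilon\sum_{j<k}(1-\epsilon\mL)^j\mL_C\Phi=\Psi-(1-\epsilon\mL)^k\Psi\longrightarrow\Psi.$$
The left side is matched with its primed version for every $k$. This proves \eqref{eq:ablate}.\\

{\bf Step 5: nodes, edges and paths.} The children of a hidden node form a union of classes. Define its {\em type} to be $(C,\mathcal D)$, where $C$ is its class and $\mathcal D$ is the nonempty set of classes of its children. By (A2), each type has at most one node.

Let $\mathcal P_{CD}$ be the operation in \eqref{eq:ablate}, which sets $b_u=0$ outside $C\cap\In(D)$. Then
\begin{equation}\label{eq:atom}
\prod_{D\in\mathcal D}\mathcal P_{CD}\prod_{D\notin\mathcal D}(1-\mathcal P_{CD}),
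\end{equation}
with $D$ ranging over the classes of layer $\ell+1$, preserves matching of $\ell$-linear functions. It keeps only the node of type $(C,\mathcal D)$. Apply it to $\nabla F=\sum_uB_uX_u$. By (R1), the result is nonzero at the base point exactly when a node of this type exists. So the same types occur in both networks, which gives a bijection of hidden nodes. By (A2) the output classes are singletons, so the bijection extends to the outputs.

A hidden node $u$ is a parent of $v$ exactly when the class of $v$ occurs in the set $\mathcal D$ of $u$. An input $i$ is a parent of a class $C$ of layer $1$ exactly when $(\hat M_C)_{ii}>0$. So the bijection is an isomorphism that fixes the inputs.

Now take a hidden path $\gamma$. Applying \eqref{eq:atom} in layer $L-1$ shows that $B_vX_v$ is matched for $v=v_{L-1}$. If $L>2$, this function equals $\sum_uB_vW_{vu}X_u$, so it is $(L-2)$-linear and we can keep the term $u=v_{L-2}$. Continuing down to layer $1$ shows that $\tau_\gamma$ is matched.\\

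{\bf Step 6: serial nodes.} In layer $1$, $M_v$ is the same analytic function of $x$ in both networks. Suppose $v$ is serial and $M_v$ is matched. Let $C$ be its class, and let $D$ be the class with $\In(D)=\{v\}$. Keep the notation of Step 4, so that $J=X_v$. We show that $J^TJ$, $|f_v|$ and $M_D$ are matched. Induction over the layers then completes the proof.

The matrix $\Sigma_v=\sqrt{q_v(e)}M_v+M_vee^TM_v/\sqrt{q_v(e)}$ is matched. It has constant rank, so its pseudo-inverse is $\psi(\Sigma_v)$, where $\psi=0$ near $0$ and $\psi(z)=1/z$ near the other eigenvalues. So $\Sigma_v^+$ is matched, and
$$\tilde\mL=\tfrac12\sum_{i,j}(\Sigma_v^+)_{ij}\,\Gamma_{C,e}\big((\hat M_D)_{ij},\cdot\big)$$
preserves matching. As in \eqref{eq:flow}, $\tilde\mL J=KJ\Sigma_v^+\Sigma_v=KJ$. Hence $\tilde\mL^k\hat M_D=2^kJ^TK^{k+1}J$ is matched for every $k\ge0$.

The eigenvalues of $K(\omega)$ and $K'(\omega')$ form a finite set of positive numbers. By Runge's theorem, any real analytic $\psi$ near this set is a uniform limit, on small discs around it, of real polynomials without constant term. So $J^T\psi(K)J$ is matched. Taking $\psi=1$ gives $J^TJ$.

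With $s^2=1+|f_v|^2$, the matrix $K$ has the eigenvalue $\lambda_1=(2a_D/(\pi s))^{2/3}$ on $f_v^\perp$ and the eigenvalue $\lambda_2=\lambda_1/s^2<\lambda_1$ along $f_v$. Let $\Pi_1,\Pi_2$ be the spectral projections. Both $J^T\Pi_iJ$ are nonzero, because $J$ has rank at least two and $J^Tf_v\ne0$. Taking $\psi$ to be the indicator of a small disc shows that the two networks have the same eigenvalues at the base points. It then shows that
$$\lambda_i=\tr(J^TK\Pi_iJ)/\tr(J^T\Pi_iJ)$$
is matched. Therefore $s$, $|f_v|$, $a_D$ and $M_D=a_D^{-2/3}\hat M_D$ are matched.\qed

\subsubsection{Proof of Theorem \ref{thm:main}}

The {\em targets} of a state are the quantities in (ii) and (iii), together with $M_w$ for each output $w$. Since $B_w=1$ and output classes are singletons, $M_w=\hat M_{\{w\}}$. For two states, let $\delta(\omega,\omega')$ be the Euclidean distance between their targets, minimized over isomorphisms that fix the inputs and capped at $1$. Put $\delta=1$ if there is no such isomorphism. For each pair of skeletons, $\delta$ is continuous and semi-algebraic.

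For each pair of skeletons, the differences $\rho(\omega)-\rho(\omega')$ of statistics generate an ideal in the finitely generated algebra $\mathcal A\otimes\mathcal A'$. By Hilbert's basis theorem, finitely many of them generate it. So there is one finite vector $\boldsymbol\rho$ of statistics, valid for all pairs, whose equality implies equality of all statistics. By Theorem \ref{thm:rigid} it implies $\delta=0$. The map $\omega\mapsto(\omega,1/R(\omega))$ identifies the regular set with a closed semi-algebraic set. Hence (F2) gives
\begin{equation}\label{eq:loj}
\delta(\omega,\omega')^{j}\le\big(\Lambda(\omega)+\Lambda(\omega')\big)^A\,|\boldsymbol\rho(\omega)-\boldsymbol\rho(\omega')|
\end{equation}
for all regular $\omega,\omega'$, with fixed $j$ and $A$.

The algorithm computes $\hat{\boldsymbol\rho}_n(x)$ by Theorem \ref{thm:est}. It then searches all admissible skeletons of size at most $m$, and all states on the grid of mesh $1/n$ with $\Lambda\le2n^\kappa$. It returns the graph and the targets of a state $\hat\omega$ that minimizes $|\boldsymbol\rho(\hat\omega)-\hat{\boldsymbol\rho}_n(x)|$. The dimension is bounded, so the search takes polynomial time.

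Except with probability $O(n^{-c\kappa})$, we have $\Lambda(\omega(x))\le n^\kappa$ and $|\hat{\boldsymbol\rho}_n(x)-\boldsymbol\rho(\omega(x))|\le n^{-c_2}$, where $c_2\in(0,1/2)$ does not depend on $\kappa$. For small $\kappa$ and large $n$, the grid point nearest to $\omega(x)$ is then a candidate. Its statistics differ from those of $\omega(x)$ by $O(n^{A\kappa-1})$. Therefore $|\boldsymbol\rho(\hat\omega)-\boldsymbol\rho(\omega(x))|\le3n^{-c_2}$, and \eqref{eq:loj} gives
$$\delta(\hat\omega,\omega(x))^j=O(n^{A\kappa-c_2}).$$
Choosing $\kappa$ small proves the theorem for $r=\infty$. The targets are Lipschitz on balls, with constants polynomial in the radius. So by Lemma \ref{lem:block}(d), the targets of $\omega^r(x)$ and $\omega(x)$ differ negligibly when $r\ge n$.\qed

\subsubsection{Proof of Theorem \ref{thm:add}}

By Lemma \ref{lem:block}(d), it suffices to estimate the sub-networks of the coupled DGP. The gradient $\nabla g_j=X_{w_j}$ is the sum of the attributions of the hidden paths that lead to $w_j$. So the preceding proof estimates, at each point, the unordered list of pairs
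$$S_j=(M_{w_j},\nabla g_j).$$
It remains to keep the labels consistent along the segment from $x_0$ to $x$.\\

{\bf Collisions have codimension at least three.} For outputs $w\neq w'$, let $\mathcal C$ be the set of $(f_v,W_v)_v$ with $M_w=M_{w'}$ and $W_wJ_w=W_{w'}J_{w'}$. It does not involve $x$, because $L\ge2$. On $\mathcal C$ the matrices $J_w$ and $J_{w'}$ have a common rank $\nu$. The second equation imposes $\nu$ independent conditions on $W_w$, which does not enter the first. We count further conditions on the remaining variables.
\begin{itemize}
\item If $\nu\ge2$, the equation $M_w=M_{w'}$ adds at least one, since it fails at regular states.
\item If $\nu=1$, both $J_w$ and $J_{w'}$ have less than their maximal rank. They depend on disjoint variables, so this adds at least two.
\item If $\nu=0$, take a lowest hidden ancestor $u$ of $w$ with $X_u=0$. Then $J_u\ne0$, so $W_uJ_u=0$ imposes at least $d_u\ge2$ conditions. The same holds for $w'$, which makes four.
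\end{itemize}
So $\mathcal C$ has codimension at least three.\\

{\bf The segment avoids collisions.} Let $\epsilon>0$ be small, and place $\lceil\epsilon^{-5/2}\rceil$ equally spaced points on the segment. Suppose $Y\le\epsilon^{-\kappa}$. Since $5\alpha/2>1$, the state moves by at most $\epsilon$ between neighboring points if $\kappa$ is small. By Lemma \ref{lem:block}(b) and (F3), the probability that $Y\le\epsilon^{-\kappa}$ and the state at one of the points is within $2\epsilon$ of $\mathcal C$ is $O(\epsilon^{-5/2}\epsilon^{3-A\kappa})$.

So with probability $1-O(\epsilon^c)$, the state has norm at most $\epsilon^{-\kappa}$ and distance at least $\epsilon$ from $\mathcal C$ along the whole segment. Apply (F2) to $|S_j-S_{j'}|$ and $\dist(\cdot,\mathcal C)$. On this event $|S_j-S_{j'}|\ge\epsilon^{A}$ along the segment, for all $j\neq j'$.\\

{\bf Tracking.} Divide the segment into $T=\lfloor n^{c_3}\rfloor$ equal steps, with $c_3$ small, and estimate the list $\{S_j\}$ at each endpoint. Choose $\epsilon$ above so that $\epsilon^A=T^{-0.3}$. With probability $1-O(n^{-c})$, three things hold:
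\begin{itemize}
\item by a union bound, all the lists have $k$ entries and are accurate to $1/T$;
\item by Lemma \ref{lem:block}(a), each $S_j$ varies by at most $T^{-0.4}$ within a step;
\item distinct $S_j$ are everywhere at least $T^{-0.3}$ apart.
\end{itemize}
For large $n$, matching each estimate to its nearest neighbor in the next list therefore follows the true sub-networks. The labels are fixed by the list at $x_0$, which does not depend on $x$. Let $\hat g_j(x)$ be the Riemann sum of the $j$th tracked gradient along the segment. Its error is $O(T^{-0.4})$.\qed

\subsubsection{Proofs of Proposition \ref{prop:no} and Corollary \ref{cor:post}}

{\bf Proposition \ref{prop:no}.} Let the outputs $w,w'$ share the parent $u$. Choose $T$ so that, with positive probability, $|h_w|\le T$ and $|h_{w'}|\le T$ on $[0,1]^p$. Let $\phi_w$ be smooth and compactly supported on $\mR^{p_w}$, and equal on $\{|h|\le T+1\}$ to the first coordinate belonging to $u$. Define $\phi_{w'}$ in the same way.

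The function $\bar h/|\bar h|\mapsto\phi_w(h)/|\bar h|$ extends to a smooth even function on the sphere. Every such function lies in the reproducing kernel Hilbert space of the ReLU kernel \cite{Bac17}. By the Cameron--Martin theorem, replacing $(G_w,G_{w'})$ with $(G_w+\phi_w,G_{w'}-\phi_{w'})$ therefore preserves null sets.

On the event above, this replacement leaves $F$ unchanged on $[0,1]^p$. It adds the first row of $X_u$, which is almost surely nonzero, to $X_w$, and subtracts it from $X_{w'}$. This changes the unordered collection unless it swaps the two gradients, and a swap has probability zero by Lemma \ref{lem:block}(b). So the collection is not almost surely a function of $F|_{[0,1]^p}$. The data depend on the network only through this restriction, so no estimator is consistent.\qed\\

{\bf Corollary \ref{cor:post}.} Draw the skeleton, the network and the data from the Bayesian model. Then draw a second network from the posterior. Both networks have the same joint law with the data. So the conclusion of Theorem \ref{thm:main}, or of Theorem \ref{thm:add}, holds for both of them with probability $1-O(n^{-c})$, for the same output of the algorithm. The triangle inequality compares the two networks. Conditioning on the true skeleton multiplies the failure probability by at most the reciprocal of its prior mass.\qed

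\end{document}
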